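# Lower Bounds on Strategies and Certificates for Sure-Almost-Sure Stochastic Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study turn-based stochastic games in which one parity condition, with priorities up to $d_1$, must hold on every outcome, and another, with priorities up to $d_2$, must hold with probability 1. Doyen and Guha recently built winning strategies that switch between memoryless ones, and placed the problem in NP when either index is fixed. They also showed that memory $O(n\cdot d_1)$ suffices on $n$ vertices when the second condition is Büchi. We examine how far these results can be improved. Let
$$B=\binom{\lfloor d_1/2\rfloor+\lceil d_2/2\rceil}{\lfloor d_1/2\rfloor}.$$
We show that exactly $B$ memoryless strategies are needed in the worst case, when the switching may use infinite memory. For $d_1\ge2$, $d_2\ge1$ and $n\ge 8B$, locally checkable certificates of winning need labels of $\Omega(B)$ bits, and $O(B\log^2 n)$ bits suffice. For a fixed index, we obtain a nondeterministic algorithm whose exponent is optimal unless circuit unsatisfiability has a nondeterministic algorithm exponentially faster than exhaustive search. Finally, for almost-sure Büchi conditions we construct games with $d_1\le n$ in which every winning transducer that reads vertices has $\Omega(n^{3/2}/\log^2 n)$ states.

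**Keywords:** stochastic games, parity objectives, strategy complexity, lower bounds

## 1 Introduction

A controller often has two requirements of unequal importance. A critical one must hold whatever happens, while a softer one may fail on a set of executions of probability 0. With parity conditions as requirements and a turn-based stochastic game as the environment, this is the sure-almost-sure synthesis problem. Winning can require infinite memory, even in Markov decision processes (MDPs) [2], and deciding the winner of a game is coNP-complete [8].

Doyen and Guha [9] explain how such games are won. From a recursive description of the winning region, they build strategies that alternate between memoryless strategies under the control of unbounded counters. They obtain certificates of polynomial size when either condition has a fixed number of priorities. They also show that a sure coBüchi condition needs no memory, and that an almost-sure Büchi condition needs at most $O(n\cdot d_1)$ memory states.

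These upper bounds raise three questions. How many memoryless strategies must be combined? How large must the certificates be? Can the product $n\cdot d_1$ be replaced by a sum?

**Contribution.** We answer the first question exactly, the second up to logarithmic factors for locally checkable certificates, and the third negatively for transducers that read vertices.

- A winning strategy never needs more than $B$ memoryless strategies, and some games need $B$ (Theorem 5). The case $d_1=1$ gives the memoryless result of [9]. The two indices are rounded in opposite directions. If both conditions are sure, or both almost-sure, then both indices can be rounded down. Mixing the two modes is therefore strictly more expensive when $d_1\ge2$ and $d_2$ is odd.

- For $d_1\ge2$, $d_2\ge1$ and $n\ge8B$, certificates that are checked vertex by vertex, as progress measures are, need labels of at least $(B-1)/2$ bits. Labels of $O(B\log^2 n)$ bits suffice (Theorem 7). We derive unconditional lower bounds for fixpoint formulas and for gadget reductions to parity games (Corollary 8).

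- Fix one index, and let $k=\lfloor d_1/2\rfloor$ or $k=\lceil d_2/2\rceil$ accordingly, with $k\ge1$. Games with $m$ edges are then solvable in nondeterministic time $m^{k+1}\operatorname{polylog} m$. A smaller exponent would give an exponential speed-up for circuit unsatisfiability (Theorem 9).

- For sure parity and almost-sure Büchi conditions, transducers that read vertices can need $\Omega(n^{3/2}/\log^2 n)$ states, with $d_1\le n$ (Theorem 11). In this model, $O(n\cdot d_1)$ cannot be improved to $O(n+d_1)$, or even to $O(n\cdot d_1^{1/2-\varepsilon})$. We do not close the remaining gap.

**Related work.** In non-stochastic games, the exact memory requirement of a Muller condition is given by its Zielonka tree [10, 19], which also yields a smallest deterministic parity automaton [3]. Lemma 1 is an instance of that automaton, and for even $d_2$ the lower bound in Theorem 5 is essentially that of [10]. The new parts of Theorem 5 are the case of odd $d_2$ and the upper bound, which covers games where no finite memory suffices. Its proof refines the characterisations of [9].

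The games in Section 3 build on the hardness proofs for generalized parity games [6] and Rabin games [4]. Our certificates use almost-sure rankings [7], compressed in the spirit of [14]. The cut-and-paste argument against local certificates comes from distributed computing [12].

Two recent papers treat neighbouring questions. Hausmann, Jurdziński and Piterman [13] solve non-stochastic Streett and Emerson–Lei games with universal trees. Yamauchi and Tei [18] bound the memory that finite controllers need to attain optimal values under sure constraints. Their controllers read edges, and their memory lower bounds concern probabilities and rewards in arenas of fixed size.

## 2 Preliminaries

### 2.1 Basic definitions

A *stochastic game* $\mathcal G$ is a finite directed graph $(V,E)$ without dead ends, whose vertices are divided into Player-1, Player-2 and probabilistic vertices. Each probabilistic vertex has a distribution whose support is its set of successors. We write $n=|V|$ and $m=|E|$. An MDP is a game in which only one player has choices.

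A *strategy* maps each history ending in a vertex of its player to a successor. Its *outcomes* are all plays consistent with it, whatever their probability. A vertex or priority *recurs* in a play if it occurs infinitely often. A play satisfies $\mathsf{Parity}(\Omega)$ if its largest recurring $\Omega$-priority is even. Büchi and coBüchi conditions use the priorities $\{1,2\}$ and $\{0,1\}$, respectively.

Games carry two priority functions $\Omega_1:V\to\{0,\dots,d_1\}$ and $\Omega_2:V\to\{0,\dots,d_2\}$. We put
$$a=\lfloor d_1/2\rfloor,\qquad b=\lceil d_2/2\rceil,\qquad B=\binom{a+b}{a}.$$
A strategy of Player 1 is *winning* from a vertex if all its outcomes satisfy $\mathsf{Parity}(\Omega_1)$, and $\mathsf{Parity}(\Omega_2)$ has probability 1 against every strategy of Player 2. The vertex is then called winning. By *the conjunction* we mean the objective $\mathsf{Parity}(\Omega_1)\cap\mathsf{Parity}(\Omega_2)$.

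A winning strategy remains winning after every history consistent with it. Indeed, Player 2 can give that history positive probability, and both objectives are prefix-independent.

The *degree* of a Player-1 strategy, from a given initial vertex, is the largest number of edges leaving one Player-1 vertex that occur in its outcomes. Thus a strategy has degree at most $k$ exactly when it can be obtained by switching between $k$ memoryless strategies, where the switching may depend on the whole history.

An *end component* of an MDP is a strongly connected set of vertices that contains an edge and all successors of its probabilistic vertices. We use four known facts.

- **(F1)** For a single parity objective, one memoryless strategy wins surely from all sure winning vertices. The same holds for almost-sure winning [11, 7].
- **(F2)** If Player 1 does not win the conjunction almost-surely from $v$, then Player 2 has a memoryless strategy against which she cannot do so [5].
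- **(F3)** In an MDP, all strategies satisfy a parity objective almost-surely from all vertices if and only if the largest priority of every end component is even [1].
- **(F4)** In an MDP with the property in (F3), for every odd $p$ and $\varepsilon>0$ there is $N$ such that the following event has probability below $\varepsilon$, from every vertex and under every strategy: at least $N$ priorities $\ge p$ occur, and the first $N$ of them equal $p$ [9, Lemma 2].

### 2.2 Regions and attractors

For $Y\subseteq V$, let $\mathsf{SurePre}(Y)$ consist of the Player-1 vertices with some successor in $Y$ and the other vertices with all successors in $Y$. The set $\mathsf{PosPre}(Y)$ is defined likewise, except that one successor in $Y$ suffices for probabilistic vertices. The *sure attractor* and the *positive attractor* of a set are its least supersets closed under these operators. From them, Player 1 has memoryless strategies to reach the set surely and with positive probability, respectively.

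A *region* is a set $X\subseteq V$ in which every Player-1 vertex has a successor in $X$. The game $\mathcal G[X]$ is played on $X$ together with an absorbing sink of priorities $(0,0)$. Edges that leave $X$ from a Player-1 vertex are deleted, and all other edges leaving $X$ are redirected to the sink. This is a variant of the subgame closure of [9].

A region $X$ is *good* if all vertices of $\mathcal G[X]$ are winning. It is *almost good* if they are all almost-sure winning for the conjunction. The winning vertices of $\mathcal G$ form a good region, which can only be left from Player-1 vertices.

### 2.3 An automaton for the conjunction

We describe the Zielonka-tree automaton [10, 3] explicitly, since we need to compute its transitions quickly.

**Lemma 1.** *For all $\alpha,\beta\ge0$ there is a deterministic automaton with $\binom{\alpha+\beta}{\alpha}$ states that reads pairs of priorities $(p,q)$, with $p\le2\alpha+1$ and $q\le2\beta+1$, and outputs priorities at most $2(\alpha+\beta)+1$. From every state, the output satisfies the parity condition if and only if both input sequences do.*

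*Proof.* A state is a path from $(\alpha,\beta)$ to $(0,0)$ in which each step decreases one coordinate by 1. If $p=2\alpha+1$ or $q=2\beta+1$, the output is $2(\alpha+\beta)+1$. Otherwise, *select* the last point $(i,j)$ of the path with $p\le2i$ and $q\le2j$. If this point is $(0,0)$, the output is 0.

In the remaining case, either the next step decreases $i$ and $p\in\{2i-1,2i\}$, or it decreases $j$ and $q\in\{2j-1,2j\}$. If that priority is odd, the output is $2(i+j)-1$. If it is even, the output is $2(i+j)$, and the path after $(i,j)$ is replaced by the one that first exhausts the other coordinate. The state changes in no other case.

If $2(\alpha+\beta)+1$ recurs in the output, both sides of the equivalence fail. Otherwise, let $h$ be the largest value of $i+j$ selected infinitely often. Eventually the path is constant up to its point $(i,j)$ with $i+j=h$, and all letters satisfy $p\le2i$ and $q\le2j$.

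Suppose that the output $2h$ recurs. If $i,j>0$, the direction taken at $(i,j)$ alternates, so both $p=2i$ and $q=2j$ recur. This also holds if $i$ or $j$ is 0, because the corresponding input is then eventually 0. If $2h$ does not recur, the direction is eventually constant, say that of $i$. Then the largest recurring values of $p$ and of the output are $2i-1$ and $2h-1$. ∎

The *product* of a game with this automaton has a copy of each vertex for each state, and a single priority function given by the output. A vertex is almost-sure winning for the conjunction if and only if its copies are almost-sure winning in the product. By (F1), a finite-memory strategy of degree at most $\binom{\alpha+\beta}{\alpha}$ then suffices. The same holds for sure winning.

## 3 Games from Circuits

In this section $a,b\ge1$. A *staircase* is an integer vector $x$ with $0\le x_1\le\dots\le x_b\le a$. There are $B$ staircases. A *literal* is a statement $[x_j\ge i]$ or $[x_j<i]$, where $1\le i\le a$ and $1\le j\le b$.

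A *staircase circuit* is an acyclic circuit of AND and OR gates of positive fan-in, whose inputs are labelled by literals. Several inputs may carry the same literal. The output gate is called the *root*.

Intuitively, Player 2 claims that some staircase satisfies the circuit, and Player 1 questions this claim again and again. The priorities punish Player 2 if he keeps relying on two incompatible literals. A direct encoding would need the $\Omega_2$-priority $2b$. We avoid it by the standard device of a coin that may end the game in favour of Player 1. The coin acts as a top even priority for the almost-sure condition, but gives no help with the sure condition.

**The construction.** The game $\mathcal G_C$ of a circuit $C$ has a vertex for each gate and each input. OR gates belong to Player 2. Inputs labelled $[x_b<i]$ are probabilistic and are called *coins*. All other vertices belong to Player 1.

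| vertex | $(\Omega_1,\Omega_2)$ | successors |
|---|---|---|
| gate | $(1,1)$ | its arguments |
| $[x_j\ge i]$ | $(2i,\,2j-1)$ | the root |
| $[x_j<i]$ with $j<b$ | $(2i-1,\,2j)$ | the root |
| $[x_b<i]$ | $(2i-1,\,1)$ | the root and a fresh absorbing vertex, each with probability $1/2$ |
| absorbing vertex | $(2,0)$ | itself |

The priorities are at most $2a\le d_1$ and $2b-1\le d_2$.

**Lemma 2.** *If some staircase satisfies $C$, then the root of $\mathcal G_C$ is not winning. Otherwise, all vertices of $\mathcal G_C$ are winning.*

*Proof.* Let $x$ satisfy $C$. Player 2 moves from true OR gates to true arguments, so only literals true under $x$ are visited. Fix a strategy of Player 1, and consider the resulting play $\pi$ in which every coin returns to the root.

Suppose that $\pi$ satisfies $\mathsf{Parity}(\Omega_1)$. Its largest recurring $\Omega_1$-priority is then $2i$, for some recurring literal $[x_j\ge i]$. Every recurring literal $[x_{j'}<i']$ has $i'\le i$. Hence $x_{j'}<i\le x_j$, and so $j'<j$. In particular no coin recurs, so $\pi$ has positive probability. Moreover, every recurring even $\Omega_2$-priority $2j'$ is below $2j-1$, so $\pi$ violates $\mathsf{Parity}(\Omega_2)$. The strategy is therefore not winning.

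Now let $C$ be unsatisfiable. Every play reaches the root or is absorbed, so it suffices to win from the root. Player 1 stores a staircase $x$ and moves from false AND gates to false arguments. Each descent from the root thus ends in a literal that is false under $x$. She then makes this literal true:

- after $[x_j\ge i]$, she replaces each of $x_j,\dots,x_b$ by its maximum with $i$;
- after $[x_j<i]$, she replaces each of $x_1,\dots,x_j$ by its minimum with $i-1$.

Consider an outcome that is never absorbed. Each recurring literal is made false infinitely often by another literal. It therefore belongs to a pair of recurring literals $[x_j\ge i]$ and $[x_{j'}<i']$ with $j\le j'$ and $i'\le i$. Since $2i>2i'-1$ in every such pair, the outcome satisfies $\mathsf{Parity}(\Omega_1)$.

If no coin recurs, then $j'<b$ in every pair, and $2j'>2j-1$ gives $\mathsf{Parity}(\Omega_2)$. Tossing infinitely many coins without being absorbed has probability 0. Finally, absorbed outcomes satisfy both conditions. ∎

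For a staircase $s$, let $D_s$ be the OR of all literals that are false under $s$. It is satisfied by every staircase except $s$. For a nonempty set $S$ of staircases, let $C_S=\bigwedge_{s\in S}D_s$. This circuit is satisfied exactly by the staircases outside $S$.

## 4 Degree of Winning Strategies

The circuits $C_S$ give the lower bound $B$. For the upper bound, we decompose good regions so that the number of edges used at a vertex obeys Pascal's rule.

### 4.1 Characterisation of good regions

The first lemma is a version, for regions, of the decomposition in [9, Section 6.1].

**Lemma 3.** *Let $d$ be odd, and let $X$ be a region with $\Omega_1$-priorities at most $d$. Then $X$ is good if and only if it has a partition into possibly empty blocks $X_1,\dots,X_r$ with the following properties in $\mathcal G[X]$, where $Y_t$ consists of the sink and the blocks before $X_t$:*

- *for odd $t$, we have $X_t\subseteq\mathsf{SurePre}(Y_t)$;*
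- *for even $t$, the block $X_t$ is a good region without $\Omega_1$-priority $d$, and all successors of its Player-2 and probabilistic vertices lie in $X_t\cup Y_t$.*

*Proof.* Given the partition, Player 1 moves from an odd block $X_t$ into $Y_t$. On entering an even block $X_t$, she starts a winning strategy of $\mathcal G[X_t]$. The block index never increases. So every outcome reaches the sink or eventually follows one of these winning strategies forever, and $X$ is good.

Conversely, let $X$ be good. Let $Y$ consist of the sink and the blocks built so far, and suppose that $X\setminus Y$ is nonempty. If $\mathsf{SurePre}(Y)\setminus Y$ is nonempty, take it as the next odd block. Otherwise, fix a winning strategy $\sigma$ in $\mathcal G[X]$ from a vertex outside $Y$. Call a history *open* if it is consistent with $\sigma$ and avoids $Y$. Since $\mathsf{SurePre}(Y)\subseteq Y$, every open history has a longer open extension.

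There is an open history $\tau$ none of whose open extensions, including $\tau$ itself, ends in priority $d$. Otherwise we could build an outcome of $\sigma$ in which $d$ recurs. Let $X'$ be the set of last vertices of the open extensions of $\tau$. It is a nonempty region without priority $d$, and its Player-2 and probabilistic vertices have all their successors in $X'\cup Y$. The continuations of $\sigma$ after these histories are winning in $\mathcal G[X']$. Take $X'$ as the next even block, and repeat. ∎

For an even top priority, Doyen and Guha require almost-sure winning of the conjunction in the whole game [9, Section 4.1]. We show that it suffices to require it in a region with fewer $\Omega_2$-priorities. This saving makes the count exact.

**Lemma 4.** *Let $i,b\ge1$, and let $X$ be a region with $\Omega_1$-priorities at most $2i$. In $\mathcal G[X]$, let $A$ be the sure attractor of the vertices of $\Omega_1$-priority $2i$, and let $P$ be the positive attractor of the vertices of $\Omega_2$-priority $2b$. Then $X$ is good if and only if $X\setminus A$ is good and $X\setminus P$ is almost good.*

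*Proof.* Player 1 has no edge from $X\setminus A$ to $A$, and none from $X\setminus P$ to $P$. So both sets are regions, and her winning strategies in $\mathcal G[X]$ also win in the two smaller games. This proves necessity. We prove sufficiency in two steps.

*Step 1: $X$ is almost good.* By (F2), it suffices to win the conjunction almost-surely in each MDP obtained from $\mathcal G[X]$ by fixing a memoryless strategy of Player 2. Player 1 can almost-surely reach a bottom strongly connected component $K$ of the graph of this MDP. If $K$ is the sink, she wins. Otherwise one of three cases applies.

- $K$ contains both the $\Omega_1$-priority $2i$ and the $\Omega_2$-priority $2b$. She can then make both recur almost-surely.
- $K$ does not contain the $\Omega_1$-priority $2i$. As $K$ cannot be left, it is disjoint from $A$. Her winning strategy in $\mathcal G[X\setminus A]$ stays in $K$ and wins almost-surely.
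- $K$ does not contain the $\Omega_2$-priority $2b$. Then $K$ is disjoint from $P$, and she uses her almost-sure strategy in $\mathcal G[X\setminus P]$.

*Step 2: $X$ is good.* This step is the characterisation of [9], and we include a short proof along their lines. By Step 1, Lemma 1 and (F1), some memoryless strategy wins almost-surely from all vertices of the product of $\mathcal G[X]$ with the automaton. Let $\sigma$ be the induced strategy in $\mathcal G[X]$.

Apply (F4) to $\Omega_1$ in the MDP obtained by fixing this strategy in the product. For each $t\ge0$ we get a number $N_t$ such that the following event has probability at most $2^{-t-2}$ under $\sigma$: for some odd $p$, at least $N_t$ priorities $\ge p$ occur from position $t$ on, and the first $N_t$ of them equal $p$.

Call a play *unlucky* if this happens for some $t$. Being unlucky has probability at most $1/2$ and is witnessed by a finite prefix. Every play that violates $\mathsf{Parity}(\Omega_1)$ is unlucky.

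Player 1 plays in phases. Each phase starts $\sigma$ afresh. If the play of the current phase becomes unlucky, she follows a winning strategy of $\mathcal G[X\setminus A]$ until the play is in $A$. She then forces a visit to priority $2i$ and starts a new phase.

In an outcome with infinitely many phases, priority $2i$ recurs. Every other outcome ends with an outcome of $\sigma$ that is not unlucky, or with an outcome of a winning strategy of $\mathcal G[X\setminus A]$. So $\mathsf{Parity}(\Omega_1)$ holds surely.

Each phase is the last with probability at least $1/2$. Hence, almost-surely, one of the two strategies is eventually followed forever, and $\mathsf{Parity}(\Omega_2)$ holds almost-surely. ∎

### 4.2 The exact bound

**Theorem 5.** *Let $d_1,d_2\ge0$. In every game with priorities at most $d_1$ and $d_2$, Player 1 has a winning strategy of degree at most $B$ from every winning vertex. In some such game, there is a winning vertex from which every winning strategy has degree at least $B$.*

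*Proof.* For the lower bound we may assume $a,b\ge1$, as otherwise $B=1$. Let $S$ be the set of all staircases. By Lemma 2, the root of $\mathcal G_{C_S}$ is winning. A winning strategy that never moves from the root to $D_s$ would also win the game of $C_{S\setminus\{s\}}$. But $s$ satisfies that circuit. So all $B$ edges of the root are used.

For the upper bound, we prove the following claim by induction on $d$, and apply it to the set of winning vertices. If $X$ is a good region with $\Omega_1$-priorities at most $d$, then we can keep at most $\binom{\lfloor d/2\rfloor+b}{b}$ edges at each Player-1 vertex of $X$ so that $X$ remains a good region.

If $d=0$ or $b=0$, one condition is trivial and (F1) applies. If $d$ is odd, use Lemma 3. Keep one edge into $Y_t$ at each Player-1 vertex of an odd block $X_t$, and apply the induction hypothesis to the even blocks.

Now let $d=2i>0$ and $b\ge1$, and take $A$ and $P$ as in Lemma 4. At a Player-1 vertex $v$, keep two sets of edges.

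- If $v\notin A$, keep the at most $\binom{i-1+b}{b}$ edges given by the induction hypothesis for $X\setminus A$. If $v\in A$, keep the edge of the attractor strategy, or any edge within $X$ if $v$ is a target.
- If $v\notin P$, keep the edges of an almost-sure strategy for $X\setminus P$. Its $\Omega_2$-priorities are at most $2b-1$, so $\binom{i+b-1}{b-1}$ edges suffice by Section 2.3. If $v\in P$, keep one edge as in the first case.

In the resulting game, both attractors are unchanged, $X\setminus A$ is good, and $X\setminus P$ is almost good. By Lemma 4 applied to that game, $X$ is good. The number of edges kept at $v$ is at most
$$\binom{i-1+b}{b}+\binom{i+b-1}{b-1}=\binom{i+b}{b}.\qquad∎$$

## 5 Certificates

Fix $d_1$, $d_2$ and a set $V$ of $n$ vertices. A *local certificate scheme* consists of a set $\Lambda$ of labels and a test. The test at a vertex $v$ sees $v$, its type and priorities, its list of successors, and the labels of $v$ and its successors. For every game on $V$, all vertices must be winning if and only if some labelling passes all tests. The *size* of the scheme is $\log_2|\Lambda|$. We place no bound on the running time of the test.

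### 5.1 Rankings for a single parity condition

We first recall the rankings of [7], in compressed form. Consider a game with one priority function $\Omega$, bounded by an odd number $D$. A *ranking* gives each vertex an integer vector, its *rank*, indexed by $D,D-2,\dots,1$. We write $w\le_p v$ and $w<_p v$ for the lexicographic comparison of ranks restricted to the indices $\ge p$.

An edge $(v,w)$ is *progressive* if $w\le_{\Omega(v)}v$, with strict inequality when $\Omega(v)$ is odd. The ranking is *valid* if:

- every Player-1 vertex has a progressive edge;
- all edges from Player-2 vertices are progressive;
- at every probabilistic vertex $v$, either all edges are progressive, or there is an odd *witness* $p\ge\Omega(v)$ such that all successors satisfy $w\le_{p+1}v$ and some successor satisfies $w<_p v$.

**Lemma 6.** *All vertices are almost-sure winning for $\mathsf{Parity}(\Omega)$ if and only if there is a valid ranking. In that case there is one whose ranks take $O(\log^2(nD))$ bits each.*

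*Proof.* Given a valid ranking, fix a progressive edge at each Player-1 vertex. Suppose that the resulting MDP has an end component $K$ whose largest priority $q$ is odd. A vertex of priority $q$ in $K$ has a successor in $K$ that is smaller for $<_q$. So the largest index $p$ at which the ranks are not constant on $K$ satisfies $p\ge q$.

By strong connectivity, $K$ has an edge $(v,w)$ such that coordinate $p$ is minimal over $K$ at $v$ and larger at $w$. This edge is not progressive, so $v$ is probabilistic and has a witness $p'$. From $w\le_{p'+1}v$ we get $p'\ge p$. But then no vertex of $K$ is smaller than $v$ for $<_{p'}$, a contradiction. By (F3), all vertices are almost-sure winning.

Conversely, fix a memoryless almost-sure winning strategy. For odd $p$, a *$p$-component* is a maximal end component of the resulting MDP among the vertices of priority at most $p$. The $p$-components are pairwise disjoint, and by (F3) they contain no vertex of priority $p$.

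We define coordinate $p$. Vertices of priority above $p$ get the value 0. Let $U$ be the set of vertices still without a value. If a probabilistic vertex of $U$ has a successor outside $U$, give it the next value. Otherwise, give the next value to a bottom strongly connected component of the graph induced by $U$. That component is a $p$-component, or a single non-probabilistic vertex without successor in $U$.

This procedure never splits a $p$-component. For a vertex $v$ of priority at most $p$, it ensures two properties:

- if $v$ is not probabilistic, every successor that shares no $p$-component with $v$ has a smaller value;
- if $v$ is probabilistic and in no $p$-component, some successor has a smaller value.

For an edge $(v,w)$ of the MDP with $v$ not probabilistic, take the largest odd $p$ with $\Omega(v)\le p\le D$ such that $v$ and $w$ share no $p$-component. Their ranks agree above $p$, so $w<_p v$ and the edge is progressive. For probabilistic $v$, the largest $p$ in this range such that $v$ is in no $p$-component is a witness. In both cases, if there is no such $p$, then $\Omega(v)$ is even and the ranks concerned agree on all indices $\ge\Omega(v)$. So the ranking is valid.

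Validity depends only on the ordered tree of prefixes of the ranks. Renumber the children of each node by consecutive integers, giving 0 to a child with the most leaves below it. Each rank then has at most $\log_2 n$ nonzero entries, which we list with their indices. ∎

An absorbing vertex of even priority can always be given the fixed rank $(-\infty,0,\dots,0)$. Sinks therefore need no labels.

### 5.2 The size of local certificates

**Theorem 7.** *Let $d_1\ge2$ and $d_2\ge1$.*

1. *If $n\ge8B$, every local certificate scheme has size at least $(B-1)/2$.*
2. *For every $n$ there is a scheme of size $O(B\log^2(nB))$. Its tests take total time $mB\operatorname{polylog}(mB)$ on a random-access machine.*

*Proof.* (1) For nonempty sets $S,T$ of staircases, let $\mathcal G_{S,T}$ be the game of the circuit $C_S\wedge C_T$. Build its two halves on disjoint vertices, each half containing all gates $D_s$ and all literals. Only the edges leaving the top gates of the halves depend on $S$ and $T$. Since $ab<B$, there are at most $8B$ vertices, and we pad with absorbing winning vertices. By Lemma 2, all vertices are winning if and only if $S\cup T$ contains every staircase.

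For each of the $2^B-2$ nonempty proper subsets $S$, choose an accepted labelling $\lambda_S$ of $\mathcal G_{S,\overline S}$. Suppose that $S\ne T$, and that $\lambda_S$ and $\lambda_T$ agree on the root and on the top gate of the second half. We may assume $T\not\subseteq S$.

Label the first half of $\mathcal G_{S,\overline T}$ by $\lambda_S$, the second half by $\lambda_T$, and all other vertices by $\lambda_S$. Every test sees what it saw in one of the two accepted labellings, so all tests pass. But $S\cup\overline T$ misses a staircase, a contradiction. Hence $|\Lambda|^2\ge2^B-2\ge2^{B-1}$.

(2) The labels describe the recursive decomposition of $V$ by Lemmas 3 and 4, at the levels $d=d_1,\dots,0$. At each level, a vertex $v$ lies in at most one region $X$ that has to be shown good. The earlier levels tell the test which successors of $v$ lie in $X$, so it knows the edges of $v$ in $\mathcal G[X]$.

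- For odd $d$, the label gives the index of the block of $v$. The test checks the conditions of Lemma 3 on the successors of $v$, including the requirement that even blocks are regions.
- For $d=2i>0$, the label gives the stages at which $v$ enters the attractors $A$ and $P$, or $\infty$. The test checks that each stage is 0 at a target, and otherwise one more than the appropriate minimum or maximum over the successors. These equations have a unique solution. If $v\notin P$, the label also gives ranks and witnesses for the $\binom{i+b-1}{i}$ copies of $v$ in the product of $\mathcal G[X\setminus P]$ with the automaton for $(\alpha,\beta)=(i,b-1)$. The test checks validity at these copies.
- For $d=0$, the label gives a rank and a witness for $\Omega_2$ in $\mathcal G[X]$, and the test checks validity at $v$.

Lemmas 1, 3, 4 and 6 show that the scheme is correct. A label contains $O(a)$ integers of $O(\log n)$ bits, and its number of ranks is at most
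$$1+\sum_{i=1}^{a}\binom{i+b-1}{i}=B.$$
As $a+b\le B$, the size bound follows. A state of the automaton is described by at most $\min(a,b)\le\log_2B$ integers, from which a transition is computed in polylogarithmic time. The tests make $O(B)$ comparisons per edge, which gives the time bound. ∎

We now apply the lower bounds to two common ways of solving games. The first is to define the winning vertices by a formula of the modal $\mu$-calculus, whose atoms describe the type and priorities of a vertex.

The second is a *gadget reduction*. A reduction of *size* $g$ and *width* $w$ replaces each vertex $v$ by at most $g$ vertices with priorities at most $g$, of which $w$ are *entries*. This gadget may depend on $v$, its type, its priorities and its list of successors. Its edges lead to its own vertices or to entries of the gadgets of successors of $v$. The vertex $v$ must be winning exactly when its first entry is almost-sure winning in the resulting stochastic parity game. For example, a product with a $w$-state automaton has width $w$.

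**Corollary 8.** *Let $d_1\ge2$ and $d_2\ge1$, and consider all games with these bounds on the priorities.*

1. *Every modal $\mu$-calculus formula in negation normal form that defines the winning vertices contains at least $B$ diamond modalities.*
2. *Every gadget reduction satisfies $w\log^2(gB)=\Omega(B)$.*

*Proof.* (1) The formula holds at the root of the lower-bound game of Theorem 5. A memoryless winning strategy in the evaluation game [11] picks at most one successor of the root for each diamond. With fewer than $B$ diamonds, some edge of the root is never picked. Deleting it preserves the formula, but makes the root losing.

(2) We build a local scheme for $n=8B$. The label of $v$ marks those entries of its gadget that are almost-sure winning, and gives their ranks from Lemma 6, applied to the almost-sure winning region. The test asks whether the first entry is marked, and whether the marks and ranks extend to the rest of the gadget so that:

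- marked Player-2 and probabilistic vertices have only marked successors;
- the ranking is valid at each marked vertex, using marked successors only.

By Lemma 6, this is a correct scheme of size $O(w\log^2(gB))$. Theorem 7 gives the bound. ∎

## 6 Special Cases

Table 1 lists the values given by Theorem 5. The lower bounds also hold for Büchi conditions. For $a=1$, the games of Section 3 use only the $\Omega_1$-priorities 1 and 2. For $b=1$, their second objective is to reach an absorbing vertex, which can be written as either a Büchi or a coBüchi condition.

**Table 1.** The exact worst-case number of memoryless strategies that a winning strategy must combine.

| sure ↓, almost-sure → | coBüchi | Büchi | parity |
|---|---|---|---|
| **coBüchi** | $1$ | $1$ | $1$ |
| **Büchi** | $2$ | $2$ | $\lceil d_2/2\rceil+1$ |
| **parity** | $\lfloor d_1/2\rfloor+1$ | $\lfloor d_1/2\rfloor+1$ | $B$ |

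### 6.1 The exponent for a fixed index

We turn to algorithms that need not be local. As usual, priorities are normalised to be at most $2n$. The reduction uses the variable-splitting technique of [16].

**Theorem 9.** *Fix $d_1\ge2$ and let $k=\lfloor d_1/2\rfloor$, or fix $d_2\ge1$ and let $k=\lceil d_2/2\rceil$. The other index is unrestricted.*

1. *Whether a vertex is winning can be decided in nondeterministic time $m^{k+1}\operatorname{polylog}m$.*
2. *Suppose that it can be decided in time $O(m^{k+1-\varepsilon})$, with $0<\varepsilon\le1$. Then unsatisfiability of Boolean circuits with $N$ variables and size $s\ge N$ can be decided in time $2^{(1-\varepsilon/(k+1))N}s^{O(1)}$. This holds for both deterministic and nondeterministic time.*

*Proof.* (1) Guess a region that contains the vertex and can only be left from Player-1 vertices. Then guess and check the certificate of Theorem 7 for that region. Here $B=O(m^k)$.

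(2) Let $\Phi$ be a Boolean circuit, with negations pushed to the variables. After adding at most $k$ dummy variables, split the variables into $k+1$ groups of equal size. Number the assignments of a group from 1 to $L$, where $L=O(2^{N/(k+1)})$.

Suppose first that $d_2$ is fixed. Take $b=k$ and $a=kL+1$. For $j\le k$, let the equality $x_j=(j-1)L+y$ express that group $j$ receives assignment $y$. Each such equality is an AND of two literals. Each variable of group $j$, and each negated variable, is represented by the OR of the equalities that make it true.

Let $C$ be the OR, over the $L$ assignments of the last group, of copies of $\Phi$ fed with these gates and with constants. The constants are the OR and the AND of $[x_1\ge1]$ and $[x_1<1]$.

Every satisfying assignment of $\Phi$ gives a staircase satisfying $C$. The converse holds as well. If some $x_j$ encodes no assignment, all gates of group $j$ are false, and by monotonicity any assignment of that group will do. By Lemma 2, the root of $\mathcal G_C$ is winning if and only if $\Phi$ is unsatisfiable. The game has $O(Ls)$ edges, which gives the bound.

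If $d_1$ is fixed, take $a=k$ and $b=kL+1$. Let $x'_i$ be the number of indices $j$ with $x_j<i$. The map $x\mapsto x'$ is a bijection onto the vectors with $0\le x'_1\le\dots\le x'_a\le b$, and $x'_i\ge j$ holds exactly when $x_j<i$. We can therefore apply the same construction to $x'$. ∎

The speed-up in (2), even a nondeterministic one, would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ [17]. We reduce from general circuits and do not use the Exponential Time Hypothesis, whose refutation was announced in 2026 (see [15]).

For sure parity with almost-sure coBüchi, the exponent in Theorem 9 is 2. If the same two conditions are both sure or both almost-sure, Lemmas 1 and 6 give nondeterministic time $m\operatorname{polylog}m$.

### 6.2 Superlinear memory for almost-sure Büchi conditions

A *transducer that reads vertices* has a finite set $M$ of states, an initial state, an update function $\mu:M\times V\to M$, and a move for each state and Player-1 vertex. From a *configuration* $(v,s)$, the play continues in $(w,\mu(s,v))$, where $w$ is the next vertex. Memoryless strategies have one state. A model that updates its state on arrival at a vertex is simulated with the same states.

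Intuitively, Player 1 must climb ladders along which the play moves at random. She has to notice every slip, which takes a different state on each rung. She must also be able to name her ladder at any time. We place the ladders on the lines of a projective plane, so that they share vertices but can share few states.

**The ladders.** Take a projective plane of prime order $q$, with $N=q^2+q+1$ points and with lines numbered $1,\dots,N$. On each line $\ell$, choose some of its points and list them as $p_{\ell,1},\dots,p_{\ell,k_\ell}$.

For points $u$ and $w$, possibly equal, draw an arc $u\to w$ unless $u=p_{\ell,i}$ and $w=p_{\ell,j}$ for some $\ell$ and $j\ge i+2$. Two distinct points lie on only one line. Hence $p_{\ell,i}\to p_{\ell,j}$ holds exactly when $j\le i+1$.

A *step* of $\ell$ is a pair $(p_{\ell,i},p_{\ell,i+1})$ with $1\le i<k_\ell$. A *chain* is a sequence $(u_1,w_1),\dots,(u_r,w_r)$ of steps of distinct lines such that $u_i\not\to w_j$ for all $i<j$.

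**Lemma 10.** *For large $q$, the points can be chosen so that $k_\ell\ge q/3$ for all $\ell$, and all chains have length $O(\log^2q)$.*

*Proof.* Choose each incidence between a point and a line independently with probability $1/2$, and order the chosen points of each line arbitrarily. By the Chernoff bound, all $k_\ell\ge q/3$ with probability tending to 1.

In a chain, the points $u_i$ are distinct, and so are the points $w_j$, because every step is an arc. For $i<j$ we have $u_i\ne w_j$, and the incidence of $w_j$ with the line through $u_i$ and $w_j$ must have been chosen. Let $t=\lceil5\log_2N\rceil$. We exclude two kinds of chains by a union bound over sequences of points.

- *Length $t$, with all $u_i$ on one line and all $w_j$ off it.* The lines joining $w_j$ to $u_1,\dots,u_{j-1}$ are distinct, so $t(t-1)/2$ given incidences must be chosen. Such a chain exists with probability at most $N^{2t}2^{-t(t-1)/2}$.
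- *Length $2t^2$, with at most $t$ of the $u_i$ on any line.* Each of the last $t^2$ points $w_j$ is joined to the first $t^2$ points $u_i$ by at least $t$ lines. Such a chain exists with probability at most $N^{4t^2}2^{-t^3}$.

Both bounds tend to 0. Any other chain of length $2t^2$ has $t+1$ points $u_i$ on one line. At most one of the corresponding points $w_i$ is on that line, since the steps belong to distinct lines. So it contains a chain of the first kind. ∎

**The game.** Add to each line two new points $p_{\ell,0}$ and $p_{\ell,k_\ell+1}$, called its *first* and *last* point. Their only arcs are $p_{\ell,0}\to p_{\ell,1}$ and $p_{\ell,k_\ell}\to p_{\ell,k_\ell+1}$. Let $K_\ell=\{p_{\ell,0},\dots,p_{\ell,k_\ell+1}\}$.

The game has the following vertices, for all points $p$ and lines $\ell$. The vertex $p^\Diamond$ is omitted when $p$ is a last point.

| vertex | type | $\Omega_1$ | successors |
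|---|---|---|---|
| $e_\ell$ | Player 1 | $2\ell$ | $p_{\ell,0}$ |
| $p$ | Player 1 | $1$ | $p^\Box$ and $e_1$ |
| $p^\Box$ | Player 2 | $1$ | $p^\Diamond$ and $p^?$ |
| $p^\Diamond$ | probabilistic, uniform | $1$ | all $w$ with $p\to w$ |
| $p^?$ | Player 1 | $1$ | $e_1$, and all $c_\ell$ with $p\in K_\ell$ |
| $c_\ell$ | Player 2 | $1$ | $z_\ell$, and $e_{\ell+1}$ if $\ell<N$ |
| $z_\ell$ | Player 1 | $2\ell-1$ | $e_1$ |

The play starts at $e_1$, and the Büchi vertices are the $z_\ell$. We say that Player 2 *asks* when he moves to $p^?$. The game has $n=\Theta(q^2)$ vertices, and $d_1=2N\le n$.

**Theorem 11.** *For infinitely many $n$, there is a game with $n$ vertices, a sure parity condition with $d_1\le n$, and an almost-sure Büchi condition, in which Player 1 wins but every winning transducer that reads vertices has $\Omega(n^{3/2}/\log^2n)$ states.*

*Proof.* We first give a winning strategy. After $e_\ell$, Player 1 continues as long as the points of $K_\ell$ appear one after the other, and returns to $e_1$ otherwise. When asked, she moves to $c_\ell$.

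Between two visits to $e_1$, the play makes a bounded number of moves. It passes through $e_1,\dots,e_\ell$ for some $\ell$, and possibly through $z_\ell$, so its largest priority is $2\ell$. With probability bounded away from 0, all its random moves advance and it visits a Büchi vertex. So the strategy is winning.

Now fix a winning transducer. Every reachable cycle of configurations has an even largest $\Omega_1$-priority. Say that a configuration $(p,s)$ *names* $\ell$ if the transducer moves to $p^\Box$ and, if then asked, moves to $c_\ell$. This requires $p\in K_\ell$.

*An opponent for each line.* Fix $\ell$, and let Player 2 play as follows. At $p^\Box$ he asks, unless $p$ is not a last point and the reply would be $c_\ell$. At $c_y$ he moves to $e_{y+1}$ if $y<\ell$, and to $z_y$ otherwise. These choices depend only on the configuration, so we obtain a finite Markov chain. Let $Z_\ell$ be one of its reachable bottom components.

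No even priority in $Z_\ell$ exceeds $2\ell$, so $Z_\ell$ contains no $z_y$ with $y>\ell$. Consequently,
$$\text{no configuration in } Z_\ell \text{ names a line } y>\ell.\tag{1}$$

Since the Büchi condition holds almost-surely, $Z_\ell$ contains a Büchi vertex, which must be $z_\ell$. It then also contains $e_1$. Take a shortest path in $Z_\ell$ from a vertex of the form $e_y$ to $z_\ell$. On this path Player 2 asks exactly once and receives the reply $c_\ell$. So he asks at the last point of $K_\ell$, and all configurations at points along the path name $\ell$.

The path therefore visits only points of $K_\ell$, starting from $p_{\ell,0}$. Arcs within $K_\ell$ advance by at most one position. Hence, for each step $(u,w)$ of $\ell$, the path first reaches $w$ from $u^\Diamond$.

*Colouring the steps.* Colour the step $(u,w)$ with the state $s$ in which the path first reaches $w$. Then $(w,s)$ names $\ell$. The state $s$ is computed at $u^\Diamond$, independently of the successor drawn. So that configuration at $u^\Diamond$ has the successor $(w',s)\in Z_\ell$ for every arc $u\to w'$.

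Suppose that a step $(u,w)$ and a later step $(u',w')$ of the same line have the same colour $s$. The path leads from $(w,s)$ to $u'^\Diamond$, and the arc $u'\to w$ leads back to $(w,s)$. This is a cycle of priority 1, which is impossible.

Suppose next that steps $(u,w)$ of $\ell$ and $(u',w')$ of $\ell'>\ell$ have the same colour $s$. Since $(w',s)$ names $\ell'$, it is not in $Z_\ell$ by (1). Hence $u\not\to w'$.

The steps of any one colour, ordered by their lines, thus form a chain. There are at least $N(q/3-1)$ steps, so Lemma 10 gives
$$|M|=\Omega(q^3/\log^2q)=\Omega(n^{3/2}/\log^2n).\qquad∎$$

The way in which memory is updated matters here. A transducer that reads the edge just taken wins these games with $O(n)$ states, because it only stores its line or the fact that it has slipped. For transducers that read vertices, the worst case for $d_1=\Theta(n)$ lies between $\Omega(n^{3/2}/\log^2n)$ and the bound $O(n^2)$ of [9].

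## References

1. C. Baier and J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.
2. R. Berthon, M. Randour, and J.-F. Raskin. Threshold constraints with guarantees for parity objectives in Markov decision processes. *ICALP*, 2017.
3. A. Casares, T. Colcombet, and N. Fijalkow. Optimal transformations of games and automata using Muller conditions. *ICALP*, 2021.
4. A. Casares, M. Pilipczuk, M. Pilipczuk, U. S. Souza, and K. S. Thejaswini. Simple and tight complexity lower bounds for solving Rabin games. arXiv:2310.20433, 2023.
5. K. Chatterjee, L. de Alfaro, and T. A. Henzinger. The complexity of stochastic Rabin and Streett games. *ICALP*, 2005.
6. K. Chatterjee, T. A. Henzinger, and N. Piterman. Generalized parity games. *FoSSaCS*, 2007.
7. K. Chatterjee, M. Jurdziński, and T. A. Henzinger. Simple stochastic parity games. *CSL*, 2003.
8. K. Chatterjee and N. Piterman. Combinations of qualitative winning for stochastic parity games. *CONCUR*, 2019.
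9. L. Doyen and S. Guha. Algorithm and strategy construction for sure-almost-sure stochastic parity games. arXiv:2601.03381, 2026.
10. S. Dziembowski, M. Jurdziński, and I. Walukiewicz. How much memory is needed to win infinite games? *LICS*, 1997.
11. E. A. Emerson and C. S. Jutla. Tree automata, mu-calculus and determinacy. *FOCS*, 1991.
12. M. Göös and J. Suomela. Locally checkable proofs in distributed computing. *Theory of Computing*, 12, 2016.
13. D. Hausmann, M. Jurdziński, and N. Piterman. Solving Streett and Emerson-Lei games with universal trees. arXiv:2608.16500, 2026.
14. M. Jurdziński and R. Lazić. Succinct progress measures for solving parity games. *LICS*, 2017.
15. MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
16. R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.
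17. R. Williams. Improving exhaustive search implies superpolynomial lower bounds. *SIAM Journal on Computing*, 42(3), 2013.
18. T. Yamauchi and K. Tei. Attaining optimal values under sure constraints. arXiv:2611.09244, 2026.
19. W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science*, 200, 1998.
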